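# Agreeing on a Binary Decision Takes Θ(log log(1/ε)) Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Bayesian agents with a common prior hold private signals and want to settle on an action that both regard as optimal to within ε. The best known bound is O(1/ε) messages, and we ask whether a polynomial dependence on 1/ε is necessary. For two actions we determine the communication complexity. For every prior, O(log log(1/ε)) bits and O(1) messages suffice in expectation, and some priors require Ω(log log(1/ε)) bits. We also give a deterministic protocol with two messages and at most log₂(1/ε) + 5 bits. For k actions we prove a lower bound of Ω(min{k, 1/ε}) bits, so the known bound is nearly optimal when the action set is large.

## I. Introduction

Many decisions are made by two parties who see different evidence. A physician examines a patient while a predictive model reads the records, and together they must choose whether to operate. Neither can pass on everything it knows. They can still talk until they reach an action that each considers best, given its own evidence and the whole conversation. This paper asks how long that conversation has to be.

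Aaronson [1] began the quantitative study of agreement. He showed that O(1/ε²) bits bring two posterior expectations within ε of each other with constant probability, and he proved a lower bound of Ω(log(1/ε)). He asked whether some scenario forces *every* protocol to use a number of bits polynomial in 1/ε [1, Sec. 3.2]. Collina, Goel, Gupta and Roth [2] studied agreement on actions. They showed that O(1/(εδ)) announcements of best responses give ε-agreement with probability 1 − δ. To our knowledge, no better bound was known even for two actions. We answer Aaronson's question for agreement on actions: the answer is no for two actions, and yes when the number of actions may grow.

Earlier work falls into three groups.

*a) Eventual Agreement:* Aumann [3] proved that commonly known posteriors are equal, and Geanakoplos and Polemarchakis [4] showed that repeated announcements lead there. Sebenius and Geanakoplos [5] and Cave [6] proved analogous results for bets and decisions. Their convergence times depend on the size of the state space.

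*b) Speed of Agreement:* The bounds of [1], [2] do not depend on the state space. Both follow from a bounded potential that rises whenever the agents disagree. This argument gives a polynomial dependence on 1/ε.

*c) Agreement and Accuracy:* Another line of work asks when agreement is nearly as good as pooling all information [7]–[9]. Bedaywi et al. [10] show that announcing best actions can be slow, and can give poor utility, in games that have short good protocols. We study the cost of agreement itself, with no assumption on the prior.

The difficulty is that a message which removes one disagreement changes the listener's beliefs and can create another. We avoid this by choosing the first message so that *both* possible replies leave the agents in exact agreement. Such messages come from repeatedly removing an extremal rectangle from a matrix, a greedy step familiar from the cut decompositions of Frieze and Kannan [11]. We run this step against a geometrically decreasing threshold. To count the rectangles removed at each threshold we use Grothendieck's inequality, whose connection with the cut norm was developed by Alon and Naor [12]. Our contributions are as follows.

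- For two actions and every prior, two deterministic messages of total length log₂(1/ε) + 5 suffice (**Theorem 1** in Sec. IV).
- For two actions and every prior, a protocol with private coins (**Algorithm 1** in Sec. III) uses O(log log(1/ε)) bits in expectation (**Theorem 2** in Sec. IV). This is exponentially below the lower bound of [1] for agreeing on an expectation.
- This bound is optimal among all protocols, even if agreement is required only with probability 1/2 (**Theorem 3** in Sec. V).
- With k actions, Ω(min{k, 1/ε}) bits are necessary, even for independent signals (**Theorem 4** in Sec. V).

Section II defines the model and Section III describes the protocols. Sections IV and V state the upper and lower bounds. All proofs are in the appendices.

## II. Problem Formulation

Alice observes $x\in X$ and Bob observes $y\in Y$, where $(x,y)$ is drawn from a prior $\mu$ with marginals $\mu_X$ and $\mu_Y$. Each action $a$ in a finite set has a utility $U_a(x,y)\in[0,1]$. If the payoff depends on an unobserved label, $U_a$ is its conditional expectation given both signals.

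**Assumption 1.** The sets $X$ and $Y$ are finite. Both agents know $\mu$ and the utilities, follow the protocol, and have unlimited computing power.

Signals of probability zero are deleted throughout. The agents exchange bits and may use private coins. The transcript $\Pi$ determines when they stop and which action $a(\Pi)$ they take. Their *regrets* are

$$
r_A=\max_a \mathbb E\big[U_a-U_{a(\Pi)}\mid x,\Pi\big],\qquad r_B=\max_a \mathbb E\big[U_a-U_{a(\Pi)}\mid y,\Pi\big].
$$

A protocol reaches *$\varepsilon$-agreement* if $\mathbb E[r_A+r_B]\le\varepsilon$. It reaches *$(\varepsilon,\delta)$-agreement* if $\Pr[\max(r_A,r_B)>\varepsilon]\le\delta$. By Markov's inequality, $\varepsilon\delta$-agreement implies $(\varepsilon,\delta)$-agreement. Under $\varepsilon$-agreement, the expected utility of $a(\Pi)$ is at least what either agent could obtain alone, minus $\varepsilon$.

In this notation, the potential argument of [2] runs as follows. The agents take turns announcing a best action. The speaker has no regret for that action. The listener's expected regret equals the gain in expected utility at the next announcement. These gains sum to at most 1, so one of the first $\lceil 1/\varepsilon\rceil$ announcements gives $\varepsilon$-agreement.

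Except in Theorem 4 there are two actions, $+$ and $-$. Define

$$
u=U_+-U_-\in[-1,1],\qquad M(x,y)=\mu(x,y)\,u(x,y).
$$

For weights $p:X\to[0,1]$ and $q:Y\to[0,1]$, put $M(p,q)=\sum_{x,y}p(x)q(y)M(x,y)$. We identify sets and single points with their indicator functions. We write $q|_S$ for the function equal to $q$ on $S$ and to zero elsewhere, and $[t]_-=\max(-t,0)$.

Given $(x,y)$, the probability of a fixed transcript has the form $p(x)q(y)$. Here $p$ and $q$ are the products of the probabilities of Alice's and Bob's messages. Alice's posterior on $y$ is then proportional to $\mu(x,y)q(y)$, whether or not she conditions on her own coins, and similarly for Bob. If the transcript ends with action $s\in\{+,-\}$, its contribution to $\mathbb E[r_A+r_B]$ is therefore

$$
\rho_s(p,q)=\sum_x p(x)\,[sM(x,q)]_-+\sum_y q(y)\,[sM(p,y)]_- . \tag{1}
$$

We call $(p,q)$ *exact for $s$* if $\rho_s(p,q)=0$.

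## III. Agreement by Peeling

### A. Peeling

For $A\subseteq X$ and weights $q$, define the *deficit*

$$
\kappa(A,q)=\max_{R\subseteq A,\;S\subseteq Y}\big(-M(R,q|_S)\big)\ \ge 0. \tag{2}
$$

It measures the strongest case for action $-$ that any rectangle with rows in $A$ can make.

Suppose that $M(x,q)\ge0$ for all $x\in A$. To *peel $(A,q)$ down to $\tau>0$*, repeat the following while $\kappa(A,q)>\tau$: take a maximizer $(R,S)$ in (2), record it as a *piece*, and replace $A$ by $A\setminus R$. Each such $R$ is nonempty, so the process ends. The final set $A$ is the *remainder*.

Lemma 1 shows that if Alice names her piece and Bob says whether $y\in S$, then either reply gives exact agreement. The cost is the logarithm of the number of pieces.

### B. A Sequence of Thresholds

Lemma 2 shows that there are few pieces unless $M(A,q)$ is much larger than $\tau$. We therefore lower $\tau$ gradually, and reduce the weights of the columns that keep $M(A,q)$ large. These columns retain a small weight, which keeps almost all row sums nonnegative.

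Fix $\varepsilon\le1/4$ and set

$$
L=\lceil\log_2(1/\varepsilon)\rceil,\qquad \eta=\frac1{12L},\qquad s_\ell=2^{-\ell},\qquad \tau_\ell=\eta s_\ell .
$$

Alice first announces whether $e(x)=\mathbb E[u\mid x]$ is nonnegative. She also announces her *class* $i$. This is $L$ if $|e(x)|\le2s_L$, and otherwise it is the index $i\in\{1,\dots,L-1\}$ with $s_i<|e(x)|\le2s_i$.

Replace $\mu$ by the posterior given this announcement, which leaves $e$ unchanged. Exchange the names of the actions if $e$ is negative. Then, for every $x$,

$$
0\le M(x,Y)\le 2s_i\,\mu_X(x),\qquad\text{and}\qquad M(x,Y)\ge s_i\,\mu_X(x)\ \text{ if } i<L. \tag{3}
$$

Both agents now compute the following objects, breaking ties by a fixed rule. This requires no communication. Start with $A_i=X$ and $Y_i=Y$. For $\ell=i,\dots,L$, put

$$
w_\ell=s_\ell/s_i,\qquad q_\ell=w_\ell+(1-w_\ell)\mathbf 1_{Y_\ell},
$$

and perform four steps.

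1. *Discard* the rows $D_\ell=\{x\in A_\ell: M(x,q_\ell)<0\}$.
2. Peel $(A_\ell\setminus D_\ell,\,q_\ell)$ down to $\tau_\ell$. The resulting pieces have *level* $\ell$. Call the remainder $A_{\ell+1}$.
3. If $\ell<L$, put $H_\ell=\{y\in Y_\ell: M(A_{\ell+1},y)>s_\ell\,\mu_Y(y)\}$ and $Y_{\ell+1}=Y_\ell\setminus H_\ell$.
4. If $\ell<L$, put $\tilde q_\ell=w_\ell+(1-w_\ell)\mathbf 1_{H_\ell}$. Choose $P_\ell\subseteq A_{\ell+1}$ and $Q_\ell\subseteq Y$ to maximize $M(P_\ell,\tilde q_\ell|_{Q_\ell})$.

### C. The Protocol

There are two ways to use these objects. The first works when Alice's signal leaves the construction first, and the second when Bob's does.

*Alice proposes.* If $x$ was discarded, she declares failure. Otherwise she names the piece containing $x$, or the final remainder $A_{L+1}$.

- For a piece $(R,S)$ of level $\ell$, Bob accepts with probability $q_\ell(y)$. On accepting, he announces action $-$ if $y\in S$ and action $+$ otherwise.
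- For $A_{L+1}$, he accepts with probability $q_L(y)$, and the action is $+$.

*Bob proposes.* For each $\ell\in\{i,\dots,L-1\}$, he sends $\ell$ with probability $\tfrac13\tilde q_\ell(y)\mathbf 1_{Q_\ell}(y)$. With the remaining probability he declares failure. These probabilities sum to at most 1, because $\sum_\ell w_\ell\le2$ and the sets $H_\ell$ are disjoint. Alice accepts if $x\in P_\ell$, and the action is $+$.

**Algorithm 1: Multilevel Peeling**

1. **Input:** the prior $\mu$, the utility difference $u$, and $\varepsilon$.
2. Alice sends her sign and class. Both agents update the prior.
3. Both compute the objects of Section III-B.
4. They run whichever proposal rule has the larger acceptance probability under the current prior.
5. If the proposal is accepted, they stop with the indicated action.
6. Otherwise they replace the prior by the posterior given the transcript, and return to line 2 with fresh coins.

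One pass through lines 2–6 is an *attempt*.

## IV. Communication Analysis

We first show that a piece serves both of Bob's replies.

**Lemma 1.** *Let $A\subseteq X$ and $q:Y\to[0,1]$.*

*(i) We have $\rho_+(A,q)\le2\kappa(A,q)$.*

*(ii) Suppose that $M(x,q)\ge0$ for all $x\in A$, and let $(R,S)$ attain the maximum in (2). Then $(R,q|_S)$ is exact for $-$, and $(R,q|_{Y\setminus S})$ is exact for $+$.*

*Proof.* See Appendix B.

This already gives an exponential improvement over $O(1/\varepsilon)$.

**Theorem 1.** *For two actions, every prior and every $\varepsilon\in(0,1]$, there is a deterministic protocol that reaches $\varepsilon$-agreement with one message from Alice and at most one bit from Bob. Its length is at most $\log_2(1/\varepsilon)+5$.*

*Proof.* See Appendix C.

To go further we need a better count of the pieces.

**Lemma 2.** *Suppose that $M(x,q)\ge0$ for all $x\in A$, that $M(A,q)\le V$, and that $0<\tau\le1$. Peeling $(A,q)$ down to $\tau$ produces at most*

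$$
512\log_2(2/\tau)+11\,(V/\tau)^2
$$

*pieces.*

*Proof.* See Appendix D.

The next lemma collects the properties of the construction in Section III-B.

**Lemma 3.** *For each $\ell\in\{i,\dots,L\}$ the following hold.*

*(i) $\mu_X(D_\ell)\le2\eta$.*

*(ii) There are $O(L^2)$ pieces of level $\ell$.*

*(iii) If $\ell<L$, then $(P_\ell,\tilde q_\ell|_{Q_\ell})$ is exact for $+$, and*

$$
\mu_X(A_{\ell+1}\setminus P_\ell)\le2\eta,\qquad \mu_Y(H_\ell\setminus Q_\ell)\le2\eta .
$$

*Proof.* See Appendix E.

We can now state the main result. All implied constants are absolute.

**Theorem 2.** *For two actions, every prior and every $\varepsilon\in(0,1/4]$, the following hold.*

*(i) Algorithm 1 reaches $\varepsilon$-agreement. In expectation it uses at most 24 messages and $O(\log\log(1/\varepsilon))$ bits.*

*(ii) For every $\delta\in(0,1/2]$, a truncation of Algorithm 1 reaches $(\varepsilon,\delta)$-agreement with*

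$$
O\Big(\log\tfrac1\delta\cdot\log\log\tfrac1{\varepsilon\delta}\Big)
$$

*bits in the worst case.*

*Proof.* See Appendix F.

## V. Lower Bounds

Algorithm 1 spends its bits on choosing among polylogarithmically many possibilities, and this cannot be avoided. Our hard instance has exponentially growing stakes, as in the two-envelope puzzle [13]. Until the agents locate the scale of their signals, they favor opposite actions.

**Theorem 3.** *Let $n\ge32$ and $\varepsilon\le 4^{-n}/(8n)$. There is an instance with two actions on which every protocol that reaches $(\varepsilon,1/2)$-agreement has expected length at least $(\log_2n-5)/4$.*

*Proof.* See Appendix G.

Taking $n=\Theta(\log(1/\varepsilon))$ and using Theorem 2 gives the complexity over all priors. For each fixed $\delta\in(0,1/2]$, $(\varepsilon,\delta)$-agreement on a binary decision costs $\Theta(\log\log(1/\varepsilon))$ bits, in both worst-case and expected length. The same holds for the expected length of $\varepsilon$-agreement.

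With many actions, the polynomial dependence returns.

**Theorem 4.** *For every $n\ge1$ there is an instance with $6n+2$ actions and independent uniform signals on which every protocol that reaches $\frac1{80n}$-agreement has expected length at least $(n-10)/20$.*

*Proof.* See Appendix H.

Duplicating actions changes nothing, so $k$ actions require $\Omega(\min\{k,1/\varepsilon\})$ bits once this minimum exceeds an absolute constant. Announcing best actions costs $O(\varepsilon^{-1}\log k)$ bits. For $k=\Theta(1/\varepsilon)$, that protocol is therefore optimal up to a logarithmic factor.

## VI. Conclusions

Two Bayesians can agree on a binary decision with $O(\log\log(1/\varepsilon))$ bits, whatever their prior, and no protocol does better in general. With sufficiently many actions, $\Omega(1/\varepsilon)$ bits are needed.

These results have three limits. They do not settle Aaronson's original question about real-valued expectations. They do not determine the complexity for a fixed number $k\ge3$ of actions. Finally, the protocols optimize over rectangles of the full prior, so they are efficient in communication only.

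## VII. Appendices

### A. Basic Identities and Inequalities

Optimizing over $S$ in (2) gives

$$
\kappa(A,q)=\max_{R\subseteq A}\sum_y q(y)\,[M(R,y)]_- . \tag{4}
$$

Hence $\kappa$ does not increase when $A$ shrinks or $q$ decreases. Since $|M|\le\mu$ entrywise, we have $|M(R,q)|\le\mu_X(R)$, and so $\kappa\le1$.

*Grothendieck's inequality.* Let $N$ be a real matrix, and let $\alpha_x,\beta_y$ be Euclidean vectors of norm at most 1. Then

$$
\sum_{x,y}N(x,y)\langle\alpha_x,\beta_y\rangle\le 2\max_{h,g}\sum_{x,y}N(x,y)h(x)g(y), \tag{5}
$$

where $h$ and $g$ range over $\pm1$-valued functions. The constant 2 is valid by Krivine's bound [14].

*Lindsey's lemma* (see [15]). For independent uniform $x,y\in\{0,1\}^n$ and functions $p,q$ with values in $[0,1]$,

$$
\big|\mathbb E\big[p(x)q(y)(-1)^{\langle x,y\rangle}\big]\big|\le2^{-n/2}. \tag{6}
$$

This holds because the matrix $\big((-1)^{\langle x,y\rangle}\big)$ has spectral norm $2^{n/2}$.

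### B. Proof of Lemma 1

(i) The first sum in (1) equals $-M(R,q)$ for $R=\{x\in A:M(x,q)<0\}$. The second equals $-M(A,q|_S)$ for $S=\{y:M(A,y)<0\}$. Each is at most $\kappa(A,q)$.

(ii) The objective in (2) cannot be increased by deleting a row from $R$, deleting a column from $S$, or adding a column to $S$. Therefore

$$
M(x,q|_S)\le0\ \ (x\in R),\qquad q(y)M(R,y)\le0\ \ (y\in S),\qquad q(y)M(R,y)\ge0\ \ (y\notin S).
$$

The first two inequalities say that $(R,q|_S)$ is exact for $-$. For $x\in R$, the first also gives

$$
M(x,q|_{Y\setminus S})=M(x,q)-M(x,q|_S)\ge0 .
$$

Together with the third inequality, this says that $(R,q|_{Y\setminus S})$ is exact for $+$. ∎

### C. Proof of Theorem 1

Let $X^+=\{x:M(x,Y)\ge0\}$. Peel $X^+$ down to $\varepsilon/4$ with $q\equiv1$. Do the same for $X\setminus X^+$, with the names of the actions exchanged.

Every piece $(R,S)$ satisfies $\mu_X(R)\ge|M(R,S)|>\varepsilon/4$, and the sets $R$ are disjoint. The pieces and the two remainders therefore partition $X$ into at most $4/\varepsilon+2\le6/\varepsilon$ parts.

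Alice names her part. If it is a piece $(R,S)$, Bob says whether $y\in S$, and Lemma 1(ii) gives an action with zero regret. If it is a remainder, they take the action that Alice initially favored. By Lemma 1(i), each of the two remainders contributes at most $\varepsilon/2$ to the expected regret. The length is at most $\lceil\log_2(6/\varepsilon)\rceil+1\le\log_2(1/\varepsilon)+5$. ∎

### D. Proof of Lemma 2

The deficit does not increase during peeling. Fix $\sigma=2^j\tau<1$ with $j\ge0$ an integer. Let $(R_1,S_1),\dots,(R_m,S_m)$ be the pieces removed while the deficit lies in $(\sigma,2\sigma]$, and assume $m\ge1$.

Let $A'$ be the set of rows present just before the first of these removals. Put $N(x,y)=M(x,y)q(y)$ on $A'\times Y$. The row sums on $A$ are nonnegative, so the entries of $N$ sum to at most $V$. The sum of $N$ over any rectangle is at least $-2\sigma$.

For sign functions $h$ and $g$, the set $\{(x,y):h(x)\ne g(y)\}$ is a disjoint union of two rectangles. Hence

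$$
\sum_{x,y}N(x,y)h(x)g(y)=\sum_{x,y}N(x,y)-2\!\!\sum_{h(x)\ne g(y)}\!\!N(x,y)\le V+8\sigma. \tag{7}
$$

Let $e_1,\dots,e_m$ be orthonormal vectors, and define

$$
\alpha_x=-\sum_{t=1}^m\mathbf 1_{R_t}(x)\,e_t,\qquad \beta_y=\frac1{\sqrt m}\sum_{t=1}^m\mathbf 1_{S_t}(y)\,e_t .
$$

Clearly $\|\beta_y\|\le1$. The sets $R_t$ are disjoint, so $\|\alpha_x\|\le1$ as well. Moreover,

$$
\sum_{x,y}N(x,y)\langle\alpha_x,\beta_y\rangle=\frac1{\sqrt m}\sum_{t=1}^m\big(-M(R_t,q|_{S_t})\big)>\sigma\sqrt m .
$$

By (5) and (7), $\sqrt m\le2V/\sigma+16$. Thus $m\le8V^2/\sigma^2+512$.

There are at most $\log_2(2/\tau)$ values of $j$, and $8\sum_{j\ge0}4^{-j}<11$. Summing over $j$ proves the lemma. ∎

### E. Proof of Lemma 3

Step 2 of the construction guarantees

$$
\kappa(A_{\ell+1},q_\ell)\le\tau_\ell . \tag{8}
$$

For $\ell>i$ we have $q_{\ell-1}=1$ on $Y_\ell$. So (8) at level $\ell-1$ gives

$$
M(R,Y_\ell)\ge-\tau_{\ell-1}=-2\eta s_\ell\qquad\text{for all }R\subseteq A_\ell . \tag{9}
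$$

(i) Since $q_i\equiv1$, (3) gives $D_i=\emptyset$. Now let $\ell>i$, so that $i<L$. By (3) and (9),

$$
0\ge M(D_\ell,q_\ell)=w_\ell M(D_\ell,Y)+(1-w_\ell)M(D_\ell,Y_\ell)\ge s_\ell\,\mu_X(D_\ell)-2\eta s_\ell .
$$

Hence $\mu_X(D_\ell)\le2\eta$.

(ii) We claim that $M(A_\ell\setminus D_\ell,q_\ell)\le5s_\ell$. For $\ell=i$ this follows from (3).

For $\ell>i$, step 3 at level $\ell-1$ gives $M(A_\ell,y)\le s_{\ell-1}\mu_Y(y)$ for every $y\in Y_\ell$. So $M(A_\ell,Y_\ell)\le2s_\ell$, and (9) yields

$$
M(A_\ell\setminus D_\ell,Y_\ell)\le2s_\ell+2\eta s_\ell\le3s_\ell .
$$

Also $w_\ell M(A_\ell\setminus D_\ell,Y)\le2s_\ell$ by (3). Together these prove the claim.

By the definition of $D_\ell$, the rows of $A_\ell\setminus D_\ell$ satisfy $M(x,q_\ell)\ge0$. Lemma 2 therefore applies with $V=5s_\ell$ and $\tau=\eta s_\ell$. The number of pieces is at most

$$
512\log_2(2^{L+1}/\eta)+275/\eta^2=O(L^2).
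$$

(iii) Write $A=A_{\ell+1}$, $P=P_\ell$, $Q=Q_\ell$, $H=H_\ell$ and $\tau=\tau_\ell$. For $R\subseteq A$ and $S\subseteq Y$, let $N(R,S)=M(R,\tilde q_\ell|_S)$.

Deleting a row or a column cannot increase $N(P,Q)$. So $N(x,Q)\ge0$ for $x\in P$, and $N(P,y)\ge0$ for $y\in Q$. This proves exactness.

Since $\tilde q_\ell\le q_\ell$, (4) and (8) give

$$
N(R,S)\ge-\tau\qquad\text{for all }R\subseteq A,\ S\subseteq Y. \tag{10}
$$

Put $\bar P=A\setminus P$ and $\bar Q=Y\setminus Q$. By the optimality of $(P,Q)$,

$$
0\ge N(A,Y)-N(P,Q)=N(\bar P,Y)+N(P,\bar Q)=N(A,\bar Q)+N(\bar P,Q).
$$

With (10), this gives $N(\bar P,Y)\le\tau$ and $N(A,\bar Q)\le\tau$.

We now bound the same two quantities from below. Note that $\tilde q_\ell=1$ on $H$ and that $i\le\ell<L$. By (3), (10) and the definition of $H$,

$$
N(\bar P,Y)=w_\ell M(\bar P,Y)+(1-w_\ell)N(\bar P,H)\ge s_\ell\,\mu_X(\bar P)-\tau,
$$

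$$
N(A,\bar Q)=M(A,\bar Q\cap H)+N(A,\bar Q\setminus H)\ge s_\ell\,\mu_Y(\bar Q\cap H)-\tau .
$$

Hence $\mu_X(\bar P)$ and $\mu_Y(\bar Q\cap H)$ are both at most $2\tau/s_\ell=2\eta$. ∎

### F. Proof of Theorem 2

Fix an attempt, and condition on the transcript through Alice's announcement of her sign and class. The current prior is the conditional law of $(x,y)$. So (1), applied to this prior, gives the conditional contribution of each outcome to the final regret.

*Length.* By Lemma 3(ii), there are $O(L^3)$ pieces in all. The announcement and the proposal each take $O(\log L)$ bits, and the reply takes at most two. An attempt has at most three messages.

*Acceptance probability.* Let $\pi_A$ and $\pi_B$ be the acceptance probabilities when Alice and Bob propose, respectively. Call $(x,y)$ *exceptional* if, for some $\ell$,

$$
x\in D_\ell,\qquad\text{or}\qquad x\in A_{\ell+1}\setminus P_\ell,\qquad\text{or}\qquad y\in H_\ell\setminus Q_\ell,
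$$

where $\ell<L$ in the last two cases. By Lemma 3, this event has probability at most $6\eta L=1/2$.

Let $(x,y)$ be non-exceptional. Let $\lambda$ be the level of the piece containing $x$, with $\lambda=L$ if $x\in A_{L+1}$. There are two cases.

- If $y\in Y_\lambda$, then $q_\lambda(y)=1$. Alice's proposal is accepted with certainty.
- Otherwise $y\in H_\ell$ for some $\ell<\lambda$, and $x\in A_\lambda\subseteq A_{\ell+1}$. The pair is not exceptional, so $x\in P_\ell$ and $y\in Q_\ell$. Bob proposes $\ell$ with probability $1/3$, and Alice accepts.

Therefore $\pi_A+3\pi_B\ge1/2$, and $\max(\pi_A,\pi_B)\ge1/8$.

*Regret.* Each accepted outcome has one of the following pairs of weights.

- $(R,q_\ell|_S)$ with action $-$, or $(R,q_\ell|_{Y\setminus S})$ with action $+$, for a piece $(R,S)$ of level $\ell$. These are exact by Lemma 1(ii).
- $(P_\ell,\tfrac13\tilde q_\ell|_{Q_\ell})$ with action $+$. This is exact by Lemma 3(iii).
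- $(A_{L+1},q_L)$ with action $+$. This contributes at most $2\tau_L$, by Lemma 1(i) and (8).

So the accepted outcomes of one attempt contribute at most $2\tau_L$ in total.

(i) These bounds hold for every prior, and hence for every attempt, whatever happened before it. The expected number of attempts is at most 8. This gives at most 24 messages and $O(\log L)$ bits in expectation. Since $L\ge2$,

$$
\mathbb E[r_A+r_B]\le8\cdot2\tau_L=\frac{4}{3L}\,2^{-L}\le\varepsilon .
$$

(ii) Run Algorithm 1 with accuracy $\varepsilon\delta/2$. If none of the first $\lceil8\ln(2/\delta)\rceil$ attempts is accepted, stop with an arbitrary action. This happens with probability at most $\delta/2$.

Truncation does not change the regrets on the accepted transcripts that remain. By Markov's inequality, the probability of accepting with $r_A+r_B>\varepsilon$ is at most $\delta/2$. ∎

### G. Proof of Theorem 3

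Let $X=Y=\{1,\dots,n\}$. With probability $7/8$, let $x=y$ be uniform. With probability $1/8$, let $x$ and $y$ be independent and uniform. Put

$$
u(x,y)=\operatorname{sign}(x-y)\,2^{x+y-2n},\qquad U_\pm=\frac{1\pm u}2,
$$

with $\operatorname{sign}(0)=0$. Both marginals are uniform, and $M=u/(8n^2)$.

Fix a transcript $\pi$ with weights $(p,q)$. We claim that

$$
\Pr\big[\Pi=\pi,\ x=y,\ \max(r_A,r_B)\le\varepsilon\big]\le2/n. \tag{11}
$$

Suppose that the action is $+$ and that the event in (11) has positive probability. Let $z$ be the smallest value of $x$ on this event. Alice's posterior mean of $u$ at $z$ is $M(z,q)/\sum_y\mu(z,y)q(y)$, and the denominator is at most $1/n$. Her regret is at most $\varepsilon$, so $-M(z,q)\le\varepsilon/n$. This reads

$$
\sum_{y>z}q(y)2^y-\sum_{y<z}q(y)2^y\le8n\,\varepsilon\,4^n\,2^{-z}\le1 .
$$

The second sum is less than $2^z$, so the first is at most $2^{z+1}$. Hence $\sum_{y>z}q(y)\le1$. The probability in (11) is then at most

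$$
\sum_{y\ge z}\mu(y,y)\,q(y)\le 2/n.
$$

If the action is $-$, let $z$ be the smallest value of $y$ on the event. Bob's regret bound gives $M(p,z)\le\varepsilon/n$. This is the same inequality with $p$ in place of $q$, so (11) holds again.

Put $C=\log_2n-5$. There are fewer than $2^{C+1}=n/16$ transcripts of length at most $C$. If the protocol reaches $(\varepsilon,1/2)$-agreement, then

$$
\frac12\le\Pr[x\ne y]+\frac n{16}\cdot\frac2n+\Pr\big[|\Pi|>C\big]\le\frac14+\Pr\big[|\Pi|>C\big].
$$

Thus $\mathbb E|\Pi|\ge C/4$. ∎

### H. Proof of Theorem 4

Let $x,y\in\{0,1\}^n$ be independent and uniform, and put $z_t=\sum_{j\le t}x_jy_j\bmod2$. The actions are the following claims, where $b,c\in\{0,1\}$.

- Rank $2t$, for $0\le t\le n$: "$z_t=b$".
- Rank $2t+1$, for $0\le t<n$: "$z_t=b$ and $x_{t+1}=c$".

There are $6n+2$ claims. A claim of rank $j$ has utility $\frac34+\frac j{8n}$ if it is true, and $0$ if it is false.

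Let $J$ be the rank of the chosen claim, and let $T$ be the event that it is true.

- If $J=2t<2n$, Alice can append the true value of $x_{t+1}$ to the claim.
- If $J=2t+1$, Bob can replace it by "$z_{t+1}=b+c\,y_{t+1}\bmod2$".

In both cases the new claim has rank $J+1$, and it is true whenever the old one is. Therefore

$$
\mathbb E[r_A+r_B]\ge\frac1{8n}\Pr[J<2n,\ T].
$$

Alice can also switch to the claim "$z_0=0$", which is always true. So $\mathbb E[r_A]\ge\frac34-\Pr[T]$. Under $\frac1{80n}$-agreement, these two bounds give

$$
\Pr[J=2n,\ T]\ge\frac34-\frac1{80}-\frac1{10}=0.6375 .
$$

Let $C$ be the expected length, and let $E$ be the event that $J=2n$ and $|\Pi|\le10C$. By Markov's inequality, $\Pr[E\cap T]\ge0.5375$. Hence

$$
\Pr[E\cap T]-\Pr[E\setminus T]\ge0.075 .
$$

Each transcript in $E$ guesses $z_n=\langle x,y\rangle\bmod2$. By (6), it contributes at most $2^{-n/2}$ to this difference. There are fewer than $2^{10C+1}$ such transcripts, so $2^{10C+1-n/2}\ge0.075>2^{-4}$. This gives $C\ge(n-10)/20$. ∎
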